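# Limits of distribution-free link prediction under double standard sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Durand, Marandon and Périer (2024) showed that conformal link prediction controls the FDR on any graph whose true and false edges are observed at two unknown rates. We study how much more this assumption allows. For any graph law, with density and sampling rates bounded away from 0 and 1, we prove that distribution-free FDP control can asymptotically match oracle power if and only if the observed graph can be told apart from all mixtures of Erdős–Rényi graphs. The tool is a finite-sample confidence interval for the null proportion, built from any compression of the observed graph. We also give a dense two-block example in which the conformal procedure at level $\alpha$ has asymptotic power at most $\alpha$, whatever its score. In this example a distribution-free procedure reaches power one above the Kesten–Stigum threshold, and none does below it.

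## 1 Introduction

Suppose that each node pair of a graph is a true edge or a false edge, and that its status is revealed with a probability depending only on this status. The two probabilities are unknown and the graph is arbitrary. The goal is to select unobserved pairs that are true edges, while controlling the False Discovery Proportion (FDP) or its mean, the False Discovery Rate (FDR). Blanchard et al. (2024), hereafter BDMP, obtained both kinds of guarantee for the conformal procedure of Marandon (2023). Their proof uses the uniform sampling of the false edges, but never that of the true edges.

This note determines what the unused half of the assumption is worth.

- **A characterization (Theorem 1).** Assume that the density and the sampling rates stay away from 0 and 1. Procedures valid on all graphs can match every rule whose FDP is controlled under the actual law, up to an arbitrarily small increase of the level, exactly when the observed graph is asymptotically distinguishable from Erdős–Rényi mixtures. The edges may be arbitrarily dependent. The procedure is tuned to the actual law, but is valid whether or not this law is correct.
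- **A rate (Theorems 2 and 5).** Suppose the observed graph can be encoded with $G$ fewer nats than by the best i.i.d. code. In the same dense regime, $G\gtrsim\varepsilon^{-2}\log(1/\delta)$ suffices to locate the proportion of false edges among unobserved pairs within $\varepsilon$, with confidence $1-\delta$. This order cannot be improved in general.
- **A ceiling and an example (Proposition 4 and Theorem 6).** In latent variable models, we bound the power of every method that relies on the sampling of false edges alone. In a dense two-block model whose null proportion is below $\alpha$, this bound tends to $\alpha$. With the full assumption, power one is attainable above the Kesten–Stigum threshold and unattainable below it.

Section 2 presents the model and the procedure. Section 3 proves the characterization, and Section 4 the other lower bounds and the example. Section 5 compares the results with earlier work, in particular on adaptive FDR control and label shift.

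## 2 Link prediction with two sampling rates

### 2.1 Model and notation

Enumerate the node pairs, ordered or unordered, as $e=1,\dots,N$. Let $A^*\in\{0,1\}^N$ be the complete graph and $\Omega\in\{0,1\}^N$ the mask. We observe the labels $Y_e=A^*_e$ if $\Omega_e=1$, and $Y_e=*$ otherwise. Covariates, if any, are treated as fixed.

Let $\mathcal D^0,\mathcal D^1,\mathcal D_{\rm test}$ be the sets of pairs labelled $0,1,*$, with sizes $k_0,k_1$ and $k_*=m$. Put $k=\min_yk_y$ and $k_{\max}=\max_yk_y$. The test set consists of $m_0$ false edges, forming $\mathcal H_0$, and $m_1$ true edges, forming $\mathcal H_1$. The null proportion is $\theta=m_0/(m\vee1)$. For a possibly randomized selection $R\subset\mathcal D_{\rm test}$,
$$\mathrm{FDP}(R)=\frac{|R\cap\mathcal H_0|}{|R|\vee1},\qquad \mathrm{TDP}(R)=\frac{|R\cap\mathcal H_1|}{m_1\vee1}.$$
Their expectations are the FDR and the TDR, or power.

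We use two models for $(A^*,\Omega)$. In both, the law of $A^*$ is arbitrary.

- $\mathcal P$ is double standard sampling: given $A^*$, the $\Omega_e$ are independent Bernoulli$(w_{A^*_e})$, for some $w_0,w_1\in[0,1]$.
- $\mathcal P^0\supset\mathcal P$ only requires that, given $(A^*,\mathcal D^1)$, the false edges are observed independently at a common rate.

Let $\alpha,\delta\in(0,1)$. A procedure is **$\alpha$-valid** if its FDR is at most $\alpha$ under every $P\in\mathcal P$. It is **$(\alpha,\delta)$-valid** if, in addition, $P(\mathrm{FDP}>\alpha)\le\delta$ for every $P\in\mathcal P$. A statistic $\bar\theta$ is a **$\delta$-valid bound** if $P(\theta>\bar\theta)\le\delta$ for every $P\in\mathcal P$.

An Erdős–Rényi graph yields i.i.d. labels. With $P_Y$ the law of $Y$, define the **overlap**
$$\mathrm{ov}(P)=\sup_M\sum_{z\in\{0,1,*\}^N}P_Y(z)\wedge M(z)=1-\inf_M\mathrm{TV}(P_Y,M),$$
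where $M$ ranges over the mixtures of i.i.d. laws on $\{0,1,*\}^N$.

### 2.2 A procedure based on compression

Let $J=(\lceil\sqrt{k_y}\rceil)_{y\in\{0,1,*\}}$ be the rounded counts, and $\hat\pi(y)=k_y/N$. A **code** is a family $(Q_j)_{j\in\mathbb N^3}$ of probability distributions on $\{0,1,*\}^N$, chosen before seeing $Y$. Its **gain** is
$$G=\log\frac{Q_J(Y)}{\hat\pi^{\otimes N}(Y)}.$$

For $j\ne0$, put $\pi_j(y)=j_y^2/\|j\|_2^2$. Let $q_{j,e}$ be the conditional law under $Q_j$ of the $e$-th label given $Y_1,\dots,Y_{e-1}$, chosen arbitrarily after a past of probability zero. When $j$ has positive entries, set
$$h^{j,y}_e=\Big(\frac{q_{j,e}(y)}{\pi_j(y)}\Big)^{s_j}-1,\qquad \frac1{s_j}=\log_2\Big(4\vee\max_y\frac1{\pi_j(y)}\Big).$$
Let $\mathcal F_j$ consist of the six sequences $h^{j,y}$ and $(h^{j,y})^2$. Each takes values in $[-1,1]$, and its $e$-th term depends only on the labels before $e$.

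For a sequence $h$, write $\langle h\rangle$ for its average over all pairs and $\langle h\rangle_y$ for its average over the pairs labelled $y$. Put $v(h)=\max_y\langle h^2\rangle_y$.

**Algorithm 1.** *Input:* $Y$, a code, $\alpha,\varepsilon,\delta\in(0,1)$, a score function $g$, and a calibration size $\ell\le k_0$ depending only on $k_0$. Put $L=20\vee2\log(1/\delta)$ and $\lambda=\varepsilon/180$.

1. If $k<100L$, let $I=[0,1]$. Otherwise let $I$ be the set of $t\in[0,1]$ such that
$$\big|\langle h\rangle_*-t\langle h\rangle_0-(1-t)\langle h\rangle_1\big|\le\rho(h)=12\Big(\lambda v(h)+\frac L{\lambda k}\Big)\quad\text{for all }h\in\mathcal F_J,\tag{1}$$
or $I=\{1\}$ if there is no such $t$. Write $I=[\theta_-,\theta_+]$.
2. As in BDMP, draw a uniform $\ell$-subset $\mathcal D_{\rm cal}$ of $\mathcal D^0$, relabel its pairs $*$ to obtain $Y^{\rm train}$, and compute the scores $(S_e)=g(Y^{\rm train})$.
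3. Put $R(u)=\{e\in\mathcal D_{\rm test}:S_e\ge u\}$. Let $F(u)$ be the fraction of calibration scores that are at least $u$, and let $\zeta=\sqrt{2\log(4/\delta)/(m\wedge\ell)}$.

*Output:* the largest set $\widehat R=R(u)$ such that $m(\theta_+F(u)+\zeta)\le(\alpha-2\delta)|R(u)|$. If there is none, or if $m\wedge\ell=0$, then $\widehat R=\emptyset$.

## 3 When distribution-free control is lossless

Consider laws $P_n\in\mathcal P$ on graphs with $n\to\infty$ nodes.

**Assumption 1.** For some $\eta>0$, $P_n\big(\min(k_0,k_1,m_0,m_1)\ge\eta N\big)\to1$.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(i) $\mathrm{ov}(P_n)\to0$.*

*(ii) For every $\delta\in(0,1)$, there are $\delta$-valid bounds $\bar\theta_n$ with $\bar\theta_n-\theta\to0$ in $P_n$-probability.*

*(iii) For all $0<\alpha'<\alpha<1$, all $\delta\in(0,1)$ and all procedures $R_n^*$ with $P_n(\mathrm{FDP}(R^*_n)\le\alpha')\to1$, there are $(\alpha,\delta)$-valid procedures $R_n$ with $\mathrm{TDR}(R_n)\ge\mathrm{TDR}(R_n^*)-o(1)$ under $P_n$.*

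The idea is geometric. The conditional law of a label given the previous ones lies on the segment joining $(w_0,0,1-w_0)$ to $(0,w_1,1-w_1)$. For positive rates, two different segments share at most one point. So if two pairs of rates both explain the data, the labels should be i.i.d., and hence incompressible. The next theorem makes this quantitative for each individual observation. It does not need Assumption 1.

**Theorem 2.** *For any inputs of Algorithm 1, the following hold.*

*(a) For every $P\in\mathcal P$, $P(\theta\in I)\ge1-\delta$.*

*(b) For every observation with $k\ge1$, we have $\theta_+-\theta_-\le\varepsilon$ as soon as*
$$G\ge4\cdot10^4\,\frac{BL}{\varepsilon^2},\qquad\text{where }B=\frac{N-k_{\max}}k\log\frac Nk.\tag{2}$$

*(c) For every $P\in\mathcal P$, with probability at least $1-2\delta$, either $m\wedge\ell=0$ or*
$$m\big(\theta_-F(u)-\zeta\big)\le|R(u)\cap\mathcal H_0|\le m\big(\theta_+F(u)+\zeta\big)\quad\text{for all }u.\tag{3}$$
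*Consequently $\mathrm{FDR}(\widehat R)\le\alpha$ and $P(\mathrm{FDP}(\widehat R)>\alpha)\le2\delta$.*

*Proof of (a).* We condition on $A^*$. If $w_0w_1=0$, then $k=0$ and $I=[0,1]$. Otherwise put $r_x=(1-w_x)/w_x$ for $x\in\{0,1\}$.

If $T$ is a sum of independent Bernoulli variables, Chernoff's bound and the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ show that $|\sqrt T-\sqrt{\mathbb ET}|\le\sqrt L$ with probability at least $1-2e^{-L}$. Let $E_1$ be the event that this holds for $k_0,k_1,m,m_0,m_1$. On $E_1$, $J$ belongs to a deterministic set $\mathcal J$ with at most $(2\sqrt L+2)^3$ elements.

The variables
$$\xi_e=\mathbb 1\{Y_e=*\}-r_0\mathbb 1\{Y_e=0\}-r_1\mathbb 1\{Y_e=1\}$$
are independent and centered. For $j\in\mathcal J$ with positive entries, put $\gamma_j=\lambda\min_yj_y^2/j_*^2$. Call $j$ admissible if $\gamma_j\max(1,r_0,r_1)\le1/2$. For admissible $j$ and $h\in\mathcal F_j$, the two products $\prod_e(1\pm\gamma_jh_e\xi_e)$ are positive and have mean one. Let $E_2$ be the event that all these products are at most $e^L$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, on $E_2$ we have
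$$\Big|\sum_eh_e\xi_e\Big|\le\frac L{\gamma_j}+\gamma_j\sum_eh_e^2\xi_e^2.\tag{4}$$
By Markov's inequality and $L\ge20$, the event $E_1\cap E_2$ fails with probability at most
$$\big(10+96(\sqrt L+1)^3\big)e^{-L}\le e^{-L/2}\le\delta.$$

Assume now that $E_1\cap E_2$ holds and $k\ge100L$. Since $\mathbb Em_x=r_x\mathbb Ek_x$,
$$|\sqrt{m_x}-\sqrt{r_xk_x}|\le\sqrt L\,(1+\sqrt{r_x}).$$
Using $\sqrt L\le\sqrt k/10$, we get $\sqrt{r_xk_x}\le\frac{11}9\sqrt m$, and then $1+\sqrt{r_x}\le\frac{20}9\sqrt{m/k}$. Hence
$$r_xk_x\le1.5\,m,\qquad|m_x-r_xk_x|\le5m\sqrt{L/k}.\tag{5}$$
Moreover $k_y\le J_y^2\le1.1\,k_y$, so $\gamma_J$ is within a factor $1.1$ of $\lambda k/m$. By (5), $J$ is admissible and $\sum_eh_e^2\xi_e^2\le5.5\,v(h)m^2/k$. Dividing (4) by $m$ gives, for $h\in\mathcal F_J$,
$$\Big|\langle h\rangle_*-\frac{r_0k_0}m\langle h\rangle_0-\frac{r_1k_1}m\langle h\rangle_1\Big|\le\frac{1.1\,L}{\lambda k}+6.05\,\lambda v(h).$$
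By (5), replacing $r_xk_x$ by $m_x$ changes the left side by at most $10\sqrt{Lv(h)/k}\le5\lambda v(h)+5L/(\lambda k)$. Thus $t=\theta$ satisfies (1). ∎

*Proof of (b).* If $k<100L$, then
$$G\le\sum_yk_y\log(N/k_y)\le(N-k_{\max})\big(1+\log(N/k)\big)\le2kB<200BL,$$
so (2) fails. Suppose therefore that $k\ge100L$ and $\theta_+-\theta_->\varepsilon$. We show that (2) fails again. We may assume $Q_J(Y)>0$.

Write $\mathrm{osc}(h)=\max_{y,y'}|\langle h\rangle_y-\langle h\rangle_{y'}|$. Applying (1) at both ends of $I$ gives $|\langle h\rangle_0-\langle h\rangle_1|\le2\rho(h)/\varepsilon$. Also, $\langle h\rangle_*$ is within $\rho(h)$ of a convex combination of these two averages. So for all $h\in\mathcal F_J$,
$$\mathrm{osc}(h)\le\frac{3\rho(h)}\varepsilon=\frac{v(h)}5+b,\qquad b=\frac{6480\,L}{\varepsilon^2k}.\tag{6}$$

Let $h$ be one of the sequences $h^y=h^{J,y}$. Apply (6) to $h^2$, noting that $v(h^2)\le v(h)$:
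$$v(h)\le\langle h^2\rangle+\mathrm{osc}(h^2)\le\langle h^2\rangle+v(h)/5+b.$$
Solving for $v(h)$ and substituting in (6) gives $\mathrm{osc}(h)\le\frac14\langle h^2\rangle+\frac54b$.

Next, $\langle h\rangle_y-\langle h\rangle\le(1-k_y/N)\,\mathrm{osc}(h)$, and $\sum_yk_y(1-k_y/N)\le2(N-k_{\max})$. As $\hat\pi$ maximizes the i.i.d. likelihood,
$$\begin{aligned}s_JG&\le\sum_e\log\big(1+h_e^{Y_e}\big)\le\sum_yk_y\langle h^y\rangle_y\\&\le\sum_yk_y\Big(\langle h^y\rangle+\tfrac14\langle(h^y)^2\rangle\Big)+\tfrac52\,b\,(N-k_{\max}).\end{aligned}\tag{7}$$

Since $2s_J\le1$, Jensen's inequality gives $\sum_y\pi_J(y)(1+h^y_e)^2\le1$ for every $e$. Averaging over $e$,
$$\sum_yJ_y^2\Big(\langle h^y\rangle+\tfrac12\langle(h^y)^2\rangle\Big)\le0.$$
Furthermore $0\le J_y^2-k_y\le2J_y$, so
$$k_y\langle h^y\rangle\le J_y^2\langle h^y\rangle+2J_y\langle(h^y)^2\rangle^{1/2}\le J_y^2\langle h^y\rangle+\tfrac14J_y^2\langle(h^y)^2\rangle+4.$$
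These two displays show that the sum in the last line of (7) is at most $12$. Finally, $N/k\ge3$ gives $1/s_J\le\log_2(4N/(3k))\le2\log(N/k)$. Hence
$$G\le2\log\frac Nk\,\Big(12+16200\,\frac{N-k_{\max}}k\,\frac L{\varepsilon^2}\Big)<4\cdot10^4\,\frac{BL}{\varepsilon^2}.\qquad∎$$

*Proof of (c).* Condition on $(k_0,A^*,\mathcal D^1,\mathcal D^0\setminus\mathcal D_{\rm cal})$ and on any random seed of $g$. By Lemma 2 of BDMP, the scores and the set $\mathcal D_{\rm cal}\cup\mathcal H_0$ are then fixed, and $\mathcal D_{\rm cal}$ is a uniform $\ell$-subset of this set. Order the set by score, breaking ties by index. Its two parts interlace like two independent i.i.d. uniform samples.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) to each sample. If $m_0,\ell\ge1$, then with probability at least $1-\delta$,
$$\sup_u\Big|\frac{|R(u)\cap\mathcal H_0|}{m_0}-F(u)\Big|\le\sqrt{\frac{\log(4/\delta)}{2m_0}}+\sqrt{\frac{\log(4/\delta)}{2\ell}}.$$
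This implies $\sup_u\big||R(u)\cap\mathcal H_0|-m\theta F(u)\big|\le m\zeta$, which is trivial if $m_0=0$. A union bound with (a) gives (3). On that event, $\widehat R$ is empty or has FDP at most $\alpha-2\delta$. If $\alpha\le2\delta$, it is always empty. The last two claims follow. ∎

The next lemma relates the overlap to the gain and to the limits of valid procedures.

**Lemma 3.** *(a) Let $Q_j$ be the law of $Y$ given $J=j$ under $P$. Then $P(G\le x)\le e^{x+12}\,\mathrm{ov}(P)$ for all $x\ge0$.*

*(b) Let $Y$ follow a mixture of i.i.d. laws. An $\alpha$-valid procedure is nonempty with probability at most $\alpha$, and an $(\alpha,\delta)$-valid one with probability at most $\delta$. For a $\delta$-valid bound, the event $\{m\ge1,\ \bar\theta<1\}$ has probability at most $\delta$.*

*Proof.* (a) Summing over the labels with $k_y>0$ and using $\log x\le x-1$,
$$\log\frac{\hat\pi^{\otimes N}(Y)}{\pi_J^{\otimes N}(Y)}=\sum_yk_y\log\frac{k_y}{J_y^2}+N\log\frac{\|J\|_2^2}N\le\sum_y\frac{(J_y^2-k_y)^2}{J_y^2}\le12.$$
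With $M=\sum_jP(J=j)\,\pi_j^{\otimes N}$, it follows that $G\ge\log(P_Y(Y)/M(Y))-12$. So every $z$ at which $G\le x$ satisfies $P_Y(z)\le e^{x+12}\big(P_Y(z)\wedge M(z)\big)$. Sum over these $z$.

(b) Any law $\pi^{\otimes N}$ arises in $\mathcal P$ from an Erdős–Rényi graph of density $\pi(1)$, with $w_1=1$ and $w_0(1-\pi(1))=\pi(0)$. All unobserved pairs are then false edges, which gives the three bounds. They pass to mixtures. ∎

*Proof of Theorem 1.* **(ii) or (iii) implies (i).** By Assumption 1, $\theta\le1-\eta$ with probability tending to one. Under (ii), let $E_n=\{m\ge1,\ \bar\theta_n<1\}$. Under (iii), take $R_n^*=\mathcal D_{\rm test}$, $\alpha'=1-\eta$, $\alpha=1-\eta/2$, and let $E_n=\{R_n\ne\emptyset\}$. In both cases $P_n(E_n)\to1$, while $M(E_n)\le\delta$ for every mixture $M$ by Lemma 3(b). Hence $\mathrm{ov}(P_n)\le\delta+o(1)$, and $\delta$ is arbitrary.

**(i) implies (ii).** With the code of Lemma 3(a), $G\to\infty$ in probability. Also $B\le\eta^{-1}\log\eta^{-1}$ with probability tending to one. Run Algorithm 1 with parameters $\varepsilon_n=\delta_n\le\delta/2$ tending to zero so slowly that (2) holds with probability tending to one and $\log(1/\delta_n)=o(N^{1/4})$. By Theorem 2, $\bar\theta_n=\theta_+$ satisfies (ii).

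**(i) implies (iii).** Keep these choices, and take
$$\ell=k_0\wedge\lceil N^{1/4}\rceil,\qquad S_e=\mathbb 1\{e\in R_n^*(Y^{\rm train})\}.$$
Then $\widehat R$ is $(\alpha,\delta)$-valid, and $\zeta\to0$ in probability.

We first show that the laws of $(A^*,Y^{\rm train})$ and $(A^*,Y)$ are at total variation distance $o(1)$. Given $(A^*,\mathcal D^1)$, both $\mathcal D^0$ and $\mathcal D^0\setminus\mathcal D_{\rm cal}$ are uniform subsets of the false edges given their sizes. It is therefore enough to compare the binomial variable $k_0$ with $(k_0-\lceil N^{1/4}\rceil)_+$. By Assumption 1 and Chebyshev's inequality, the conditional means of $k_0$ and $m_0$ exceed $\eta N/2$ with probability tending to one. The binomial variance is then at least $\eta^2N/4$, so the largest atom is $O(N^{-1/2})$. A unit shift moves a unimodal law by its largest atom in total variation. The conditional distance is thus $O(N^{-1/4})$.

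The set $R(1)$ is obtained from $R_n^*(Y^{\rm train})$ by deleting false edges only. Hence $\mathrm{TDR}(R(1))=\mathrm{TDR}(R_n^*)+o(1)$, and $\mathrm{FDP}(R(1))\le\alpha'$ with probability tending to one. By Theorem 2, with probability tending to one,
$$m(\theta_+F(1)+\zeta)\le\alpha'|R(1)|+m(\varepsilon_n+2\zeta).$$
Fix $x>0$. Outside an event of vanishing probability, there are two cases. If $|R(1)|\ge xm$, then $R(1)$ meets the output criterion, so $\widehat R\supset R(1)$. Otherwise $\mathrm{TDP}(R(1))\le x/\eta$. Thus $\mathrm{TDR}(\widehat R)\ge\mathrm{TDR}(R_n^*)-x/\eta-o(1)$, and $x$ is arbitrary. ∎

## 4 Lower bounds and a sharp threshold

Call $P\in\mathcal P$ a **latent model** if $w_0,w_1\in(0,1)$ and, given some random variable $U$, the $A_e^*$ are independent Bernoulli$(p_e)$ with $p_e=p_e(U)$. The mask is independent of $U$ given $A^*$. Block models and graphon models are of this form. Given $(U,Y)$, an unobserved pair is a false edge with probability $\tau(p_e)$, where $\tau$ is the decreasing function
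$$\tau(p)=\frac{(1-w_0)(1-p)}{(1-w_0)(1-p)+(1-w_1)p}.$$

The proofs of Lemmas 2 and 3 of BDMP use only the property defining $\mathcal P^0$. So the conformal procedure controls the FDR on $\mathcal P^0$, for every score (with ties broken at random) and every calibration size allowed there. The same holds for its adaptive versions based on exchangeable null scores (Bates et al., 2023; Gao and Roquain, 2026). This extra validity has a cost.

**Proposition 4.** *Let $P$ be a latent model with $p_-\le p_e\le p_+<1$ for all $e$, where $p_\pm$ are constants. If $R$ has FDR at most $\alpha$ on all of $\mathcal P^0$, then under $P$,*
$$\mathrm{FDR}(R)\le\alpha\,\tau(p_-),\qquad\mathrm{TDR}(R)\le\alpha\,\frac{\tau(p_-)}{\tau(p_+)}.$$

*Proof.* Define $P'$ by drawing $(U,Y)$ as under $P$, and then making each unobserved pair a false edge independently with probability $\tau(p_e)/\tau(p_-)$. Given $U$, the pairs remain independent. Pair $e$ is an observed false edge with probability $w_0(1-p_e)$, and an unobserved false edge with probability $(1-w_0)(1-p_e)/\tau(p_-)$. The ratio of these depends on neither $e$ nor $U$, so $P'\in\mathcal P^0$.

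The triple $(U,Y,R)$ has the same law under $P$ and $P'$. Therefore
$$\alpha\,\tau(p_-)\ge\tau(p_-)\,\mathrm{FDR}_{P'}(R)=\mathbb E\,\frac{\sum_{e\in R}\tau(p_e)}{|R|\vee1}=\mathrm{FDR}_P(R)\ge\tau(p_+)\,P(R\ne\emptyset).$$
It remains to note that $\mathrm{TDR}(R)\le P(R\ne\emptyset)$. ∎

The next bound also applies to methods that use the full assumption.

**Theorem 5.** *Fix $w_0,w_1,p\in(0,1)$. There is a constant $C$, depending only on them, with the following property. Let $P$ be a latent model with these rates, and put $\Gamma=\sum_e\mathbb E(p_e-p)^2$. Let $0<\varepsilon\le1/C$, $0<\delta\le1/4$ and $K=C\varepsilon^{-2}\log(1/\delta)$. Then every $\delta$-valid bound satisfies*
$$P\big(\bar\theta\le(1+\varepsilon)\theta,\ k_0\ge K\big)\le\delta+\frac{C\varepsilon^2\Gamma+\log2}{\log(1/(2\delta))}.$$

*Proof.* Let $c_0=1+3\varepsilon(1-w_0)$, and define $c_1$ by $c_0(1-p)+c_1p=1$. Put
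$$D_e=c_0(1-p_e)+c_1p_e=1+(c_1-c_0)(p_e-p).$$
Let $P'$ be the latent model with the same $U$, edge probabilities $c_1p_e/D_e$ and rates $w_x'=w_x/c_x$. It is well defined for small $\varepsilon$. With $r_0=(1-w_0)/w_0$, we have $(1-w_0')/w_0'=(1+3\varepsilon)r_0$.

Given $U$, passing from $P$ to $P'$ divides the probabilities of $Y_e=0$ and of $Y_e=1$ by $D_e$. The Kullback–Leibler divergence for pair $e$ is thus that of Bernoulli$(o_e)$ from Bernoulli$(o_e/D_e)$, where $o_e=w_0(1-p_e)+w_1p_e$ lies between $w_0$ and $w_1$. This is $O((D_e-1)^2)=O(\varepsilon^2(p_e-p)^2)$. By convexity, $\mathrm{KL}(P_Y\|P_Y')\le C\varepsilon^2\Gamma$.

Condition on $A^*$. The event $k_0\ge K$ is empty unless there are at least $K$ false edges. Hoeffding's inequality for the observed fraction of the false edges then gives, for $C$ large enough,
$$P'\big(m_0\le(1+2\varepsilon)r_0k_0,\ k_0\ge K\big)\le\delta,$$
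$$P\big((1+\varepsilon)m_0>(1+2\varepsilon)r_0k_0,\ k_0\ge K\big)\le\delta.$$

Let $E=\{m\bar\theta\le(1+2\varepsilon)r_0k_0,\ k_0\ge K\}$. The first inequality and the validity of $\bar\theta$ give $P'(E)\le2\delta$. By the second, the probability in the statement is at most $P(E)+\delta$. Since $E$ depends only on $Y$ and an independent seed, the data processing inequality gives
$$P(E)\log\frac1{2\delta}\le\mathrm{KL}(P_Y\|P_Y')+\log2.\qquad∎$$

**Remark 1.** Theorem 5 shows that the order $\varepsilon^{-2}\log(1/\delta)$ in (2) is optimal. Take deterministic $p_e$ with average $p$, the code $Q_j=P_Y$, and let $\Gamma\to\infty$. Then $B$ is bounded in probability and $\theta\to\tau(p)$. Let $\pi$ be the average law of the labels. The Hellinger affinity of $P_Y$ and $\pi^{\otimes N}$ is at most $e^{-c\Gamma}$ for some $c>0$. By Markov's inequality, $P_Y(Y)\ge e^{c\Gamma}\pi^{\otimes N}(Y)$ with probability tending to one. Also
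$$\log\frac{\hat\pi^{\otimes N}(Y)}{\pi^{\otimes N}(Y)}\le\sum_y\frac{(k_y-N\pi(y))^2}{N\pi(y)}=O_P(1).\tag{8}$$
So $G\ge c\Gamma/2$ with probability tending to one. Yet if $\delta\le1/100$, $N\gg K$ and $\Gamma$ is a small multiple of $\varepsilon^{-2}\log(1/\delta)$, no $\delta$-valid bound is below $(1+\varepsilon)\theta$ with probability $1/2$.

We now give the example. Pairs are unordered, and $w_0,w_1,p\in(0,1)$ and $\beta>0$ are fixed. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and let $P_n$ be the latent model with
$$p_{ij}=p+\beta\sigma_i\sigma_j/\sqrt n.$$
Given $\sigma$, the label $Y_{ij}$ has law $\pi+\beta\sigma_i\sigma_j\,d/\sqrt n$ on $(0,1,*)$, where
$$\pi=\big(w_0(1-p),\ w_1p,\ 1-w_0(1-p)-w_1p\big),\qquad d=(-w_0,\ w_1,\ w_0-w_1).$$
The Kesten–Stigum parameter is $\kappa=\beta^2\sum_yd(y)^2/\pi(y)$.

**Theorem 6.** *In this model, assume $\tau(p)<\alpha<1$.*

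*(a) For every $\kappa$, procedures with FDR at most $\alpha$ on $\mathcal P^0$ satisfy $\limsup\mathrm{TDR}\le\alpha$. This includes conformal link prediction.*

*(b) If $\kappa>1$, an $\alpha$-valid procedure that does not depend on $(w_0,w_1,p,\beta)$ has $\mathrm{TDR}\to1$.*

*(c) If $\kappa<1$, all $\alpha$-valid procedures satisfy $\limsup\mathrm{TDR}<1$ and $\limsup\mathrm{TDR}\le\sqrt\alpha\,(1-\kappa)^{-1/4}$.*

*(d) Let $\kappa>1$ and fix $\delta\le1/100$. There are constants $c,C>0$ such that a distribution-free $(1-\delta)$-confidence interval for $\theta$ has length at most $C/\sqrt n$ with probability tending to one, while for large $n$ every $\delta$-valid bound exceeds $\theta+c/\sqrt n$ with probability at least $1/2$.*

For instance, the assumption holds with $p=w_1=1/2$, $w_0=0.98$ and $\alpha=0.05$. For $\kappa>1$, the asymptotic power then rises from at most $5\%$ to $100\%$, under the same guarantee.

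*Proof.* Part (a) is Proposition 4 with $p_\pm=p\pm\beta/\sqrt n$.

For the other parts, put $\phi(y)=\beta d(y)/(\sqrt\kappa\,\pi(y))$. It has mean zero and variance one under $\pi$, and $\mathbb E[\phi(Y_{ij})\mid\sigma]=\sigma_i\sigma_j\sqrt{\kappa/n}$. By the law of large numbers, $\theta\to\tau(p)$ and $B$ converges to a constant, in probability.

**A linear gain when $\kappa>1$.** We use two known facts. Let $W$ be a symmetric $n\times n$ matrix with zero diagonal and i.i.d. entries above it, from a fixed bounded law with mean zero and variance one.

- For each $x>0$, the probability that $\lambda_{\max}(W)\ge(2+x)\sqrt n$ is exponentially small in $n$ (Füredi and Komlós, 1981; Alon et al., 2002).
- For deterministic unit vectors $u_n$ and $a>1$, $\lambda_{\max}(W/\sqrt n+au_nu_n^\top)\to a+1/a$ in probability (Pizzo et al., 2013).

Given $\sigma$, couple $Y$ with $Y^0\sim\pi^{\otimes N}$, independently over pairs, so that each label differs with probability $O(n^{-1/2})$. Let $\Phi$ and $W$ be the zero-diagonal matrices with entries $\phi(Y_{ij})$ and $\phi(Y^0_{ij})$. Then $W$ is independent of $\sigma$, and
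$$\Phi=W+\sqrt{\kappa/n}\,(\sigma\sigma^\top-\mathrm{Id})+\Xi.$$
Given $\sigma$, the entries of $\Xi$ above the diagonal are independent, centered and bounded, with variance $O(n^{-1/2})$. The matrix Bernstein inequality (Tropp, 2012) gives $\|\Xi\|=O_P(n^{1/4}\sqrt{\log n})$. Hence $\lambda_{\max}(\Phi)/\sqrt n\to\sqrt\kappa+1/\sqrt\kappa>2$ in probability.

Thresholding $\lambda_{\max}(\Phi)$ thus gives events $E_n$ with $P_n(E_n)\to1$ and $\pi^{\otimes N}(E_n)\le e^{-2c'n}$, for some $c'>0$ and large $n$. Let $f=P_{n,Y}/\pi^{\otimes N}$. Then $P_n(E_n,\ f\le e^{c'n})\le e^{-c'n}$, so $f(Y)>e^{c'n}$ with probability tending to one.

Take all $Q_j$ equal to the following law $Q$. Draw uniform signs and two independent uniform probability vectors on $\{0,1,*\}$. Use one vector to label the pairs within blocks and the other for the pairs between blocks. A string of length $N'$ with counts $(a_y)$ has probability
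$$\frac{2\prod_ya_y!}{(N'+2)!}$$
under a uniformly drawn vector. This is at least $(N'+2)^{-2}$ times its probability under any i.i.d. law. Hence $Q\ge(N+2)^{-4}P_{n,Y}$. The labels are pairwise independent with law $\pi$, so (8) holds. We conclude that $G\ge c'n/2$ with probability tending to one.

**Parts (b) and (d).** Run Algorithm 1 with this code, $\varepsilon=\delta=n^{-1/4}$, $\ell=k_0$ and a constant score. By Theorem 2, the output is $\alpha$-valid and $\theta_++\zeta\to\tau(p)<\alpha$ in probability. So $\widehat R=\mathcal D_{\rm test}$ with probability tending to one, which proves (b).

For the upper bound in (d), apply Theorem 2 with the fixed $\delta$ and with $\varepsilon$ a large multiple of $n^{-1/2}$. For the lower bound, apply Theorem 5 with $\Gamma\le\beta^2n/2$ and with $\varepsilon$ a small multiple of $n^{-1/2}$. Its right side is then below $1/3$, and $P_n(k_0\ge K)\to1$ because $K=O(n)$. Since $\theta\to\tau(p)>0$, the claim follows.

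**Part (c).** Write $\mathbb E_0$ for expectation under $\pi^{\otimes N}$. We have
$$f=\mathbb E_\sigma\prod_{i<j}\big(1+\sigma_i\sigma_j\sqrt{\kappa/n}\,\phi(Y_{ij})\big).$$
The entrywise product of two independent uniform sign vectors is again uniform. Hence, with $Z$ standard normal,
$$\mathbb E_0f^2=\mathbb E\prod_{i<j}\Big(1+\frac\kappa n\sigma_i\sigma_j\Big)\le\mathbb E\,e^{\frac\kappa{2n}(\sum_i\sigma_i)^2}=\mathbb E\cosh^n\big(Z\sqrt{\kappa/n}\big)\le\frac1{\sqrt{1-\kappa}}.\tag{9}$$
By Lemma 3(b), $R\ne\emptyset$ has probability at most $\alpha$ under $\pi^{\otimes N}$. The Cauchy–Schwarz inequality gives the second bound in (c).

For the first bound, fix $\nu\in(\sqrt\kappa,1)$ and let $\tilde f$ be the likelihood ratio with $\beta/\nu$ in place of $\beta$. Then $f=T_\nu\tilde f$, where $T_\nu$ resamples each label from $\pi$ independently with probability $1-\nu$. Reverse hypercontractivity (Mossel et al., 2013) states that, for positive functions on any finite product probability space,
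$$\|T_\nu\tilde f\|_a\ge\|\tilde f\|_{a'}\qquad\text{whenever }a<a'<1\text{ and }\nu\le\frac{1-a'}{1-a}.$$
Take $a'=x$ and $a=-x$, with $x=(1-\nu)/(1+\nu)$. By (9) applied to $\tilde f$ and the Paley–Zygmund inequality, $\|\tilde f\|_x$ is bounded away from zero. So $\mathbb E_0f^{-x}$ is bounded. By Markov's inequality, there is $t>0$ with $\pi^{\otimes N}(f\le t)\le(1-\alpha)/2$ for all large $n$. Therefore
$$P_n(R=\emptyset)=\mathbb E_0\big[f\,\mathbb 1\{R=\emptyset\}\big]\ge t(1-\alpha)/2.\qquad∎$$

## 5 Discussion

**Comparison to adaptive conformal procedures.** Gao and Roquain (2026) give null proportion estimators with finite-sample FDR control and an optimality property, when the non-null scores are arbitrary. Song et al. (2026) sharpen uniform FDP bounds using the exact law of the null conformal $p$-values. Choi (2026) studies shifts of the null proportion with a common null distribution. In that setting the null proportion is not identifiable from the unlabelled test scores (Genovese and Wasserman, 2004; Blanchard et al., 2010), and Proposition 4 is this classical argument adapted to graphs. Theorems 1 and 6 go past that barrier under the assumptions of BDMP. Du et al. (2025) allow other masks, but assume a graphon model independent of the mask.

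**Comparison to label shift.** Double standard sampling is a finite-population form of label shift. For a fixed $h$, the equation behind (1) is that of the ratio estimator (Lipton et al., 2018; Vaz et al., 2019). Minimax rates (Vaz et al., 2019) and finite-sample intervals (Angelopoulos et al., 2023; Li et al., 2026) are known there for independent samples with a feature that separates the classes. Here there is one arbitrarily dependent graph, no feature is given, and Theorem 1 identifies when a useful one can be built. Tabouy et al. (2020) prove identifiability for block models under three other sampling designs, and treat double standard sampling by variational inference.

**Borrowed tools.** Comparing a code with the best i.i.d. likelihood is a known test of randomness (Ryabko and Astola, 2006; Ramdas et al., 2022), and the products behind (4) are standard betting martingales. Sun et al. (2020) relate compression to link predictability, without error control. The detection threshold in Theorem 6 is known for closely related models (Mossel et al., 2015; Banerjee, 2018). Its derivation by a second moment and an entrywise transformation follows Perry et al. (2018). What is new is that this threshold governs distribution-free FDR control.

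**Limitations.** The constants in Theorem 2 are crude, and we make no claim that the codes used above can be evaluated efficiently. Theorem 2 and Proposition 4 apply to sparse graphs, and $B=O(\log n)$ when $k_1$ and $m$ are comparable and smaller than $k_0$. The equivalence in Theorem 1, however, is proved only under Assumption 1. Theorem 6 does not settle the optimal power at $\kappa=1$.

## References

Alon, N., Krivelevich, M., and Vu, V. (2002). On the concentration of eigenvalues of random symmetric matrices. *Israel J. Math.*, 131.

Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M., and Zrnic, T. (2023). Prediction-powered inference. arXiv:2301.09633.

Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. *Electron. J. Probab.*, 23.

Bates, S., Candès, E., Lei, L., Romano, Y., and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.*, 51.

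Blanchard, G., Durand, G., Marandon, A., and Périer, R. (2024). FDR control and FDP bounds for conformal link prediction. arXiv:2404.02542.

Blanchard, G., Lee, G., and Scott, C. (2010). Semi-supervised novelty detection. *J. Mach. Learn. Res.*, 11.

Choi, S. (2026). Conformal selection under prevalence shift: FDR bounds and finite calibration. arXiv:2606.22336.

Du, W., Ma, W., Xia, D., Zhang, Y., and Zhou, W. (2025). Conformal network link prediction with false discovery rate control under unstructured missingness. arXiv:2507.07025.

Füredi, Z. and Komlós, J. (1981). The eigenvalues of random symmetric matrices. *Combinatorica*, 1.

Gao, Z. and Roquain, E. (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.*, 32.

Li, M., Han, K., and Ma, Y. (2026). From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802.

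Lipton, Z., Wang, Y.-X., and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. *ICML*.

Marandon, A. (2023). Conformal link prediction for false discovery rate control. arXiv:2306.14693.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18.

Mossel, E., Neeman, J., and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 162.

Mossel, E., Oleszkiewicz, K., and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.*, 23.

Perry, A., Wein, A., Bandeira, A., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 46.

Pizzo, A., Renfrew, D., and Soshnikov, A. (2013). On finite rank deformations of Wigner matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 49.

Ramdas, A., Ruf, J., Larsson, M., and Koolen, W. (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. *Internat. J. Approx. Reason.*, 141.

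Ryabko, B. and Astola, J. (2006). Universal codes as a basis for time series testing. *Stat. Methodol.*, 3.

Song, Z., Jin, Y., and Candès, E. (2026). Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.

Sun, J., Feng, L., Xie, J., Ma, X., Wang, D., and Hu, Y. (2020). Revealing the predictability of intrinsic structure in complex networks. *Nat. Commun.*, 11.

Tabouy, T., Barbillon, P., and Chiquet, J. (2020). Variational inference for stochastic block models from sampled data. *J. Amer. Statist. Assoc.*, 115.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12.

Vaz, A., Izbicki, R., and Stern, R. (2019). Quantification under prior probability shift: the ratio estimator and its extensions. *J. Mach. Learn. Res.*, 20.
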